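\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ctl}{\mathbf c}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\he}{\hat\epsilon}

\title{Consistency and sharp error bounds for self-calibrated ABC-SMC$^2$ with rejuvenation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters and states of a state space model with intractable likelihood can be inferred jointly by combining approximate Bayesian computation (ABC) with SMC$^2$. The algorithm of Ebert, Pudlo, Mengersen, Wu and Drovandi (2019) does so with thresholds calibrated to an acceptance rate $P$. Their consistency theorem assumes that the thresholds are fixed in advance and that the parameter particles are never resampled, so it does not cover the algorithm as it is run.

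We remove both assumptions. For the bootstrap proposal we also prove exponential error bounds that hold for any number $N$ of parameter particles, uniformly over models and without mixing conditions. At time $t$, the mean squared error with respect to the ABC posterior at the calibrated thresholds is at most of order $t^2\log(1/P)/(NP^t)$, for $P\le1/2$. This holds for every calibration rule with acceptance rate at least $P$ and is optimal over these rules. With respect to the deterministic limit of that posterior, the worst-case mean squared error of the quantile rule has exact order $\min\{1,1/(NP^{2t-1})\}$. Two sets of examples give the lower bounds.
\end{abstract}

\section{Introduction}

\subsection{Approximate Bayesian computation (ABC) for state space models}

ABC \citep{tavare} replaces the evaluation of a likelihood by simulation: a simulated dataset is accepted when its distance to the data is below a threshold. In a state space model this comparison can be made one observation at a time inside a particle filter \citep{jasra}. One then needs a threshold for each time index.

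\citet{ebert} place such a filter inside the SMC$^2$ algorithm of \citet{chopin} and take each threshold to be a weighted quantile of the simulated distances. When the weights degenerate, the parameter particles are rejuvenated, that is, resampled and moved by a particle Metropolis--Hastings step that reuses all past thresholds. Their main result (Theorem~3) is a strong law of large numbers. It assumes that there is no resampling of parameters (their A2) and no calibration (their A3). They also discuss the calibration of one threshold when all earlier ones are fixed. No rate is given.

\subsection{Adaptive sequential Monte Carlo}

Several forms of adaptation in sequential Monte Carlo are now understood. \citet{ddj} treat adaptive resampling times by coupling with a deterministic schedule. \citet{beskos} prove a weak law and a central limit theorem when the weights are positive and depend smoothly on the tuned quantity, which excludes indicator functions. \citet{marion} give finite sample bounds for adaptively chosen paths of distributions, under mixing conditions on the moves. \citet{guchenko} proves consistency of successive conditional quantiles computed from one independent sample.

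The closest work is that of \citet{cerou} on adaptive multilevel splitting. There the levels are empirical quantiles of a single score whose density is continuous and positive at the limiting levels. They prove almost sure convergence and a central limit theorem, and find that adaptation leaves the asymptotic variance unchanged.

These results do not apply to self-calibrated ABC-SMC$^2$. Its $t$ thresholds act on $t$ different distances. They enter the resampling steps of the inner filters and the acceptance ratio of the moves in a way that is neither continuous nor monotone. They also determine the final target, which is therefore random.

\subsection{Contributions and plan}

We analyse the algorithm with calibrated thresholds, data-driven rejuvenation times and tuned moves, for arbitrary sizes of the inner filter. There are two natural targets: the \emph{realised target}, which is the ABC posterior at the thresholds the run has chosen, and its deterministic \emph{limit target}.

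Theorem~\ref{theo:LLN} proves consistency for both, with no moment condition on the importance weights. Theorem~\ref{theo:main}, the main result, gives finite sample bounds for the bootstrap proposal whose constants do not depend on the model. Up to a polynomial factor, $P^{-t}$ particles suffice for the realised target. For the limit target, $P^{1-2t}$ particles suffice and are necessary in the worst case. Thus, in contrast with multilevel splitting, calibration can be exponentially more costly than knowing the limiting thresholds. We are not aware of an earlier consistency proof or error bound for this algorithm.

Section~\ref{sec:background} recalls the filter and the move. Section~\ref{sec:method} defines the targets and the algorithm and states the results. Section~\ref{sec:examples} gives the lower bounds. The longer proofs are in the appendices. They use three classical tools: the backward decomposition of particle errors \citep{delmoral}, the passage from counting to packing \citep{dudley}, and relative deviation bounds in the manner of \citet{haussler}.

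\section{Background}\label{sec:background}

\subsection{State space model}

All spaces are standard Borel, all functions are measurable, and the observations $y_1,y_2,\dots$ are fixed. Under the prior predictive law $\prob_0$,
\[
\theta\sim\pi,\qquad x_s\sim p(\cdot|x_{s-1},\theta),\qquad \tilde y_s\sim p(\cdot|x_s,\theta),\qquad D_s=d(\tilde y_s,y_s)\in[0,\infty).
\]
The kernels may depend on $s$, and $x_0$ is a dummy state. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{ABC particle filters}

A \emph{block} $\xi=(\theta,L,x^{1:N_x},W^{1:N_x})$ consists of a parameter, a likelihood estimate and $N_x$ weighted states. At time $0$ we have $L=1$. In the \emph{filter step} at time $s$, for each $n\le N_x$, we draw an ancestor according to $W$, a new state $x^n$ from a proposal $q_s$, and $N_y$ simulated distances $d^n(i)$ given $(x^n,\theta)$. Let $u^n$ be the density of the transition $p$ with respect to $q_s$ at $x^n$. For a threshold $e\in(-\infty,\infty]$, put
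\[
w^n=\frac{u^n}{N_y}\sum_{i=1}^{N_y}\one\{d^n(i)\le e\},\qquad \hat p_s(e)=\frac1{N_x}\sum_{n=1}^{N_x}w^n .
\]
The new block $\xi'$ has likelihood estimate $L\hat p_s(e)$ and weights $W^n\propto w^n$, taken uniform if all $w^n$ vanish. The kernel $Q_{s,e}f(\xi)=\esp[\hat p_s(e)f(\xi')]$ is sub-Markov.

For fixed thresholds $\epsilon_{1:t}$, draw $\theta\sim\pi$, run the filter to time $t$, and set $\Gamma_{\epsilon_{1:t}}(f)=\esp[Lf(\xi)]$. By construction,
\begin{equation}\label{eq:flow}
\Gamma_{\epsilon_{1:t}}=\Gamma_{\epsilon_{1:t-1}}Q_{t,\epsilon_t}.
\end{equation}

\subsection{Particle Metropolis--Hastings moves}

The \emph{move} at time $s$ proposes $\theta'\sim K(\theta,\cdot)$ and runs a new filter with thresholds $\epsilon_{1:s}$, which gives a block $\xi'$. It accepts $\xi'$ with probability $1\wedge\{r(\theta,\theta')L'/L\}$, and rejects if $L=0$. Here $r$ is the Hastings ratio of $K$ for the prior; with densities, $r=\pi(\theta')K(\theta',\theta)/\{\pi(\theta)K(\theta,\theta')\}$. Let $M_{\epsilon_{1:s},K}$ be the resulting Markov kernel on blocks. It satisfies \citep{andrieu}
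\begin{equation}\label{eq:inv}
\Gamma_{\epsilon_{1:s}}M_{\epsilon_{1:s},K}=\Gamma_{\epsilon_{1:s}},
\end{equation}
because $\pi(d\theta)K(\theta,d\theta')\min\{L,rL'\}$ is symmetric in $(\theta,L)$ and $(\theta',L')$.

\section{Methodology}\label{sec:method}

\subsection{Targets}

For $\epsilon=\epsilon_{1:t}$, let
\[
\gamma_\epsilon(\varphi)=\esp_0\big[\varphi(x_t,\theta)\one\{D_s\le\epsilon_s\text{ for all }s\le t\}\big],\qquad \pi_\epsilon(\varphi)=\gamma_\epsilon(\varphi)/\gamma_\epsilon(1).
\]
Thus $\pi_\epsilon$ is the ABC posterior of \citet{ebert}. If $\gamma_\epsilon(1)=0$, let $\pi_\epsilon$ be any fixed probability. Write $\bar\varphi(\xi)=\sum_nW^n\varphi(x^n,\theta)$. When the proposal dominates the transition, the filter is unbiased (\citealp{delmoral}; \citealp[Proposition~1]{ebert}):
\begin{equation}\label{eq:unbiased}
\Gamma_\epsilon(\bar\varphi)=\gamma_\epsilon(\varphi).
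\end{equation}

Fix an acceptance rate $P\in(0,1)$. If each $D_s$ has a continuous distribution function, we can choose $\epsilon_1^*,\epsilon_2^*,\dots$ successively so that $\gamma_{\epsilon^*_{1:s}}(1)=P^s$. The limit target is $\pi_t^*=\pi_{\epsilon^*_{1:t}}$.

\subsection{Algorithm}

Start with $N=N_\theta$ independent blocks whose parameters are drawn from the prior, with weights $Z^m=1$, and set $A_0=1$. At time $s=1,2,\dots$ proceed as follows.
\begin{enumerate}
\item Make the simulations of the filter step in each block, and put
$a_s(e)=\sum_mZ^m\hat p^m_s(e)\big/\sum_mZ^m$.
\item Choose a threshold $\he_s$ and complete the filter steps. Multiply $Z^m$ by $\hat p_s^m(\he_s)$, and set $A_s=A_{s-1}a_s(\he_s)$.
\item Decide whether to rejuvenate. If so, choose a kernel $K_s$, resample the blocks multinomially with weights $Z^m$, apply $M_{\he_{1:s},K_s}$ to each independently, and reset every $Z^m$ to $1$.
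\end{enumerate}
At the end of step $t$, the estimates are
\[
\hat\Gamma_t(f)=A_t\frac{\sum_mZ^mf(\xi^m)}{\sum_mZ^m},\qquad \check\varphi_t=\hat\Gamma_t(\bar\varphi),\qquad \hat\varphi_t=\check\varphi_t/A_t .
\]
If all weights vanish, there is no further rejuvenation, and all later $a_s$ and all estimates are $0$. Let $\mathcal R_t$ consist of $0$ and the rejuvenation times up to $t$. The realised target is $\pi_{\he_{1:t}}$.

A \emph{rule} is any way of making the choices in steps 2 and 3 from the simulations made so far. It may depend on $N$. A rule is \emph{admissible} if it always satisfies
\begin{equation}\label{eq:adm}
a_s(\he_s)\ge P\,a_s(\infty).
\end{equation}
It is a \emph{quantile rule} if $\he_s$ is the smallest nonnegative number satisfying \eqref{eq:adm}. In both cases the rejuvenation times are unrestricted.

Algorithm~3 of \citet{ebert} is the quantile rule that rejuvenates when the effective sample size is small. We read its acceptance constraint as a weak inequality and take its move in the standard form of \citet{chopin}. In particular, the likelihood estimate $L$ is stored separately from the weight $Z$ that is reset, and the Hastings ratio is oriented so that \eqref{eq:inv} holds.

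\subsection{Theoretical results}

The first two hypotheses below are in force throughout. The last two are used only where stated.
\begin{enumerate}
\item[\bf(B1)] For all $s$, $x_{s-1}$ and $\theta$, we have $p(\cdot|x_{s-1},\theta)\ll q_s(\cdot|x_{s-1},\theta)$.
\item[\bf(B2)] The kernel $K_s$ is chosen from a fixed family $\mathcal K_s$ whose members have a common Hastings ratio. There are $B\ge1$ and $k\ge0$ such that, for $0<\eta\le1$, each $\mathcal K_s$ contains an $\eta$-net of size at most $B\eta^{-k}$ for the distance $\sup_{\theta,E}|K(\theta,E)-K'(\theta,E)|$.
\item[\bf(B3)] The proposal is the bootstrap proposal, $q_s=p$.
\item[\bf(B4)] Each $D_s$ has a continuous distribution function under $\prob_0$.
\end{enumerate}
Hypothesis (B1) makes the filter unbiased at every threshold. It coincides with (A1) of \citet{ebert} when the emission density at $y_s$ is positive. Any fixed sequence of kernels satisfies (B2) with $B=1$ and $k=0$. A Gaussian random walk in a fixed parametrisation of dimension $j$ satisfies it with $k=j(j+1)/2$, however its covariance is tuned, provided the eigenvalues are clipped to a compact subinterval of $(0,\infty)$. Hypothesis (B3) is the choice adopted by \citet{ebert}. It gives $\hat p_s\le1$ and $a_s(\infty)=1$. Put
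\[
H_t=(k+1)\,t^2\{1+\log(1/P)\}+t\log(BN_xN_y).
\]

The first two propositions concern the unnormalised estimate and allow any rule. The third is deterministic. They are proved in Appendices~\ref{app:dev}, \ref{app:LLN} and \ref{app:target}.

\begin{pro}\label{pro:dev}
Assume {\bf(B3)}. Let $0\le\varphi\le1$ and $\zeta\ge1$. For any rule, with probability at least $1-\mathrm e^{-\zeta}$, we have for all $\delta\ge P^t$
\[
\Big|\sqrt{\check\varphi_t+\delta}-\sqrt{\gamma_{\he_{1:t}}(\varphi)+\delta}\Big|\le C\sqrt{\frac{H_t+\zeta}{N}}\sum_{\tau\in\mathcal R_t}\sqrt{A_\tau}.
\]
\end{pro}

\begin{pro}\label{pro:LLN}
Let $\varphi$ be bounded, and let $t$, $N_x$ and $N_y$ be fixed. For any rule, $\check\varphi_t-\gamma_{\he_{1:t}}(\varphi)\to0$ in probability as $N\to\infty$. The convergence is almost sure in each of two cases:
\begin{enumerate}
\item[(a)] {\bf(B3)} holds, whatever the dependence between runs with different $N$;
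\item[(b)] there is no rejuvenation, and block $m$ uses the same random numbers for all $N\ge m$.
\end{enumerate}
\end{pro}

Case (b) with fixed thresholds is the setting of \citet{ebert}.

\begin{pro}\label{pro:target}
Assume {\bf(B4)}. For all $\epsilon_{1:t}$ and all $0\le\varphi\le1$,
\[
|\pi_{\epsilon_{1:t}}(\varphi)-\pi_t^*(\varphi)|\le P^{-t}\sum_{s=1}^t\big|\gamma_{\epsilon_{1:s}}(1)-P^s\big|.
\]
\end{pro}

From now on, write $\Pi_s=\gamma_{\he_{1:s}}(1)$ and $\Pi_0=1$.

\begin{theo}\label{theo:LLN}
Let $\varphi$ be bounded, and let $t$, $N_x$ and $N_y$ be fixed. For any admissible rule,
\[
\hat\varphi_t-\pi_{\he_{1:t}}(\varphi)\to0\qquad(N\to\infty).
\]
For a quantile rule, under {\bf(B4)}, we also have $\hat\varphi_t\to\pi_t^*(\varphi)$. Both limits hold in probability, and almost surely in cases (a) and (b) of Proposition~\ref{pro:LLN}.
\end{theo}

\begin{proof}
Let $o(1)$ refer to the relevant mode of convergence. Apply Proposition~\ref{pro:LLN} at time $s$ to the given rule, and to the rule that uses the threshold $\infty$ at time $s$ and does not rejuvenate then. This gives
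\[
A_s=\Pi_s+o(1),\qquad A_{s-1}a_s(\infty)=\Pi_{s-1}+o(1).
\]
By \eqref{eq:adm}, $\Pi_s\ge P\Pi_{s-1}-o(1)$, so $\Pi_t\ge P^t-o(1)$. Dividing $\check\varphi_t=\gamma_{\he_{1:t}}(\varphi)+o(1)$ by $A_t=\Pi_t+o(1)$ proves the first claim.

For a quantile rule and $h>0$, we have $a_s(\he_s-h)\le Pa_s(\infty)$. Apply Proposition~\ref{pro:LLN} with last threshold $\he_s-h$ to get
\[
\Pi_s\le P\Pi_{s-1}+\sup_e\prob_0(e-h<D_s\le e)+o(1).
\]
By (B4), the supremum tends to $0$ with $h$. Hence $\Pi_s\to P^s$ for each $s$, and Proposition~\ref{pro:target} gives the second claim.
\end{proof}

The main result makes both limits quantitative.

\begin{theo}\label{theo:main}
Assume {\bf(B3)}. Let $0\le\varphi\le1$ and $\zeta\ge1$, and let $N,N_x,N_y\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] For any admissible rule, with probability at least $1-\mathrm e^{-\zeta}$,
\[
|\hat\varphi_t-\pi_{\he_{1:t}}(\varphi)|\le\frac{C}{1-\sqrt P}\sqrt{\frac{H_t+\zeta}{NP^t}}.
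\]
\item[(ii)] Assume also {\bf(B4)}, $P\le1/2$ and $t\ge2$. Put $\lambda=k+1+P\log(BN_xN_y)$. For any quantile rule, with probability at least $1-\mathrm e^{-\zeta}$,
\[
|\hat\varphi_t-\pi_t^*(\varphi)|\le C\sqrt{\frac{\lambda+\zeta}{NP^{2t-1}}}.
\]
\end{enumerate}
\end{theo}

\begin{proof}[Proof of (i)]
Admissibility gives $A_t\ge P^{t-\tau}A_\tau$ for $\tau\le t$. We may therefore take $\delta=A_t$ in Proposition~\ref{pro:dev}. Dividing by $\sqrt{A_t}$ and summing a geometric series, we get
\[
\Big|\sqrt{\hat\varphi_t+1}-\sqrt{\gamma_{\he_{1:t}}(\varphi)/A_t+1}\Big|\le\beta:=\frac{C}{1-\sqrt P}\sqrt{\frac{H_t+\zeta}{NP^t}} .
\]
After enlarging $C$, this holds for both $\varphi$ and the constant $1$ with probability at least $1-\mathrm e^{-\zeta}$. We may assume $\beta\le1/8$, since the error is at most $1$. As $2\sqrt2\beta+\beta^2\le4\beta$,
\begin{equation}\label{eq:rel}
|\hat\varphi_t-\gamma_{\he_{1:t}}(\varphi)/A_t|\le4\beta,\qquad|1-\Pi_t/A_t|\le4\beta .
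\end{equation}
Since $\gamma_{\he_{1:t}}(\varphi)=\Pi_t\,\pi_{\he_{1:t}}(\varphi)$, the error is at most $8\beta$.
\end{proof}

Part (ii) is proved in Appendix~\ref{app:main}. For $P\le1/2$, integrating the tails bounds the two mean squared errors by
\begin{equation}\label{eq:mse}
\frac{CH_t}{NP^t}\qquad\text{and}\qquad\frac{C\lambda}{NP^{2t-1}},
\end{equation}
respectively. Part (i) assumes nothing about the model. It covers discrete distances, for which the thresholds need not converge, and effective sample sizes that hover at the rejuvenation cut-off, for which the rejuvenation times need not converge.

\section{Examples}\label{sec:examples}

We now show that the orders in \eqref{eq:mse} cannot be improved. Throughout this section $P\le1/2$, the state is a dummy variable, (B3) holds, and $D_s$ is a function of $\theta$. Such a model is obtained by taking $y_s=0$, $\tilde y_s=D_s(\theta)$ and the usual distance on $\mathbb R$. Then $\hat p_s(e)=\one\{D_s(\theta)\le e\}$, so the values of $N_x$ and $N_y$ play no role.

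\subsection{Error with respect to the limit target}

\subsubsection{Method}

Let $\theta$ be uniform on $[0,1]$, with $D_1=\theta$ and $D_s=1-\theta$ for $s\ge2$. Then (B4) holds, $\epsilon_1^*=P$, and $\pi_t^*$ is uniform on $[P-P^t,P]$. The later observations thus push the posterior against the first threshold. Put
\[
z=\min\{P^t,\sqrt{P/N}\},\qquad\varphi=\one\{\theta>P-z\}.
\]

\subsubsection{Results}

\begin{pro}\label{pro:lower1}
Let $t\ge2$ and $NP\ge1$. For every quantile rule, whatever its rejuvenation times and kernels,
\[
\esp\{\hat\varphi_t-\pi_t^*(\varphi)\}^2\ge c\min\Big\{1,\frac1{NP^{2t-1}}\Big\}.
\]
\end{pro}

\begin{proof}
A block with positive weight has $L>0$, hence $\theta\le\he_1$. So $\hat\varphi_t=0$ on the event $\{\he_1\le P-z\}$, whereas $\pi_t^*(\varphi)=z/P^t$. It remains to bound the probability of this event from below.

That probability is $\prob(X\ge j)$, where $j=\lceil NP\rceil$ and $X$ is binomial with parameters $N$ and $p=P-z\in[P/2,P]$. Its variance satisfies $\sigma^2\ge NP/4$, and $j-Np\le Nz+1\le2\sqrt{NP}\le4\sigma$. If $NP$ exceeds a large absolute constant, the Berry--Esseen theorem gives $\prob(X\ge j)\ge c$. Otherwise, since $j\le2NP\le N$,
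\[
\prob(X=j)\ge(Np/j)^j(1-p)^N\ge4^{-2NP}\mathrm e^{-2NP}\ge c.\qedhere
\]
\end{proof}

Suppose that the kernels are fixed and that $P\log(N_xN_y)\le1$, so that $\lambda\le2$. The latter inequality holds in both experiments of \citet{ebert} that report $P$. For $t\ge2$ and $NP\ge1$, quantile calibration then satisfies
\[
c\min\Big\{1,\frac1{NP^{2t-1}}\Big\}\le\sup\esp\{\hat\varphi_t-\pi_t^*(\varphi)\}^2\le C\min\Big\{1,\frac1{NP^{2t-1}}\Big\},
\]
where the supremum is over models satisfying (B4) and over $0\le\varphi\le1$.

For comparison, suppose the thresholds $\epsilon^*_{1:t}$ were supplied in advance. Proposition~\ref{pro:dev}, with $\delta=P^t$ and $A_\tau\le1$, would then bound the same mean squared error by $Ct^2H_t/(NP^t)$.

\subsection{Error with respect to the realised target}

\subsubsection{Method}

Let $\theta=(v,b)$, where $b$ is a fair sign independent of $v$, and let $\varphi=\one\{b=1\}$. The distances depend on $v$ only, so every ABC posterior gives $\varphi$ the mean $1/2$. We use two models.

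In the first, $v$ is uniform on $[0,1]$ and $D_s=v$ for all $s$. We use the quantile rule with rejuvenation triggered by the effective sample size, and $K_s(\theta,\cdot)=\delta_\theta$.

In the second, put $J=\lfloor t/4\rfloor$ and $R=\lfloor P^{-t/4}\rfloor$. The label $v$ is of one of two kinds.
\begin{itemize}
\item It is the \emph{cell} $(j,i)$ with probability $P^t/J$, for each $1\le j\le J$ and $1\le i\le R$. Then $D_{2j-1}=i$, $D_{2j}=R+1-i$, and all other distances are $0$.
\item Otherwise it is a \emph{lifetime} $\ell\in\{0,\dots,t\}$, with conditional law $\prob(\ell\ge s)=\{P(1+1/t)\}^s$ for $s\le t$. Then $D_s=0$ for $s\le\ell$ and $D_s=R+1$ for $s>\ell$.
\end{itemize}
The rule for this model never rejuvenates. For each $j$, let $i_j$ maximise the sum of the signs of the initial particles in cell $(j,i)$. The rule plans the thresholds $\epsilon_{2j-1}=i_j$ and $\epsilon_{2j}=R+1-i_j$ for $j\le J$, and $\epsilon_s=0$ for $s>2J$. Exactly the cells $(j,i_j)$ and the lifetime $t$ survive this plan. Whether the plan satisfies \eqref{eq:adm} is known from the initial particles. If it does, the rule follows it; otherwise it uses the threshold $\infty$ throughout. The rule is therefore admissible.

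\subsubsection{Results}

\begin{pro}\label{pro:lower2}
Suppose that $n:=NP^t\ge Ct^2\log(1/P)$ with $C$ large enough. Then $\esp\{\hat\varphi_t-\pi_{\he_{1:t}}(\varphi)\}^2$ is at least $c/n$ in the first model. If $t\ge32$, it is at least $c\,t^2\log(1/P)/n$ in the second.
\end{pro}

\begin{proof}
In the first model $\Pi_t=\min_{s\le t}\he_s$. Inequality \eqref{eq:Pi} of Appendix~\ref{app:main}, with $\zeta=2$ and $N_x=N_y=1$, gives $\Pi_t\le2P^t$ with probability at least $3/4$. By Markov's inequality, with probability at least $3/4$, at most $8n$ initial particles have $v\le2P^t$. On the intersection of these events, $\hat\varphi_t$ is a convex combination of the values of $\varphi$ at no more than $8n$ initial particles. The events and the coefficients are independent of the signs, so the conditional variance is at least $1/(32n)$.

In the second model, let $n_s$ count the particles with a lifetime $\ell\ge s$. Consider the event $\mathcal E$, which depends on the labels only, that
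\begin{itemize}
\item every cell holds between $n/(2J)$ and $2n/J$ particles;
\item $n_0\ge N/2$, and $n_s\ge P\{1+1/(2t)\}n_{s-1}$ for $1\le s\le t$;
\item $n_t\le30n$.
\end{itemize}
By Chernoff's bound, the first condition fails with probability at most $2JR\,\mathrm e^{-n/(8J)}$. Conditioning successively on $n_{s-1}$, the second fails with probability at most $\mathrm e^{-cN}+\sum_{s\le t}\exp\{-NP^s/(64t^2)\}$. By Markov's inequality, the third fails with probability at most $\mathrm e/30$. Hence $\prob(\mathcal E)\ge1/2$ for large $C$.

On $\mathcal E$ the plan is admissible. Indeed, for $s\le2J$, the number of particles in cells is at most
\[
2nR\le4P^{t/4}n_{s-1}\le n_{s-1}/(2t),
\]
because $n_{s-1}\ge NP^{t/2}/2$ and $t\ge32$. The surviving fraction is thus at least $n_s/[\{1+1/(2t)\}n_{s-1}]\ge P$. For $s>2J$ no cell is removed, and the fraction is at least $n_s/n_{s-1}\ge P$.

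Now condition on labels in $\mathcal E$. The expected maximum of $R$ independent sums of $m$ fair signs is at least $0.09\sqrt{m\log R}-2\sqrt m$ when $m\ge7$ and $2\le R\le\mathrm e^{m/3}$ \citep{orabona}. It is also at least $c\sqrt m$, by Khintchine's inequality applied to the difference of two sums. So it is at least $c\sqrt{m\log R}$. By Jensen's inequality, adding signs to the sums cannot decrease it.

Take $m=\lceil n/(2J)\rceil$. The sum $S$ of the signs of all survivors then has conditional mean at least $c\sqrt{nJ\log R}$. There are at most $32n$ survivors, so $|\hat\varphi_t-1/2|\ge|S|/(64n)$. The mean squared error is therefore at least $cJ\log R/n\ge c\,t^2\log(1/P)/n$.
\end{proof}

\section{Discussion and Conclusion}

Self-calibrated ABC-SMC$^2$ remains consistent when calibration and rejuvenation are both active. With the bootstrap proposal, calibration keeps the estimated evidence above $P^t$, and this is what allows a bound that is uniform over models.

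The two targets behave differently. When $N$ lies well between $H_tP^{-t}$ and $P^{1-2t}$, each run accurately approximates an ABC posterior, but that posterior can be far from the limit target. Variation between independent runs may therefore reflect different thresholds rather than Monte Carlo error at given thresholds.

Some questions remain. The factor $t^2\log(1/P)$ is necessary over all admissible rules, but for the quantile rule and the realised target our bounds match only up to this factor, for fixed $N_x$, $N_y$ and kernels. The finite sample bounds need the bootstrap proposal, and tuned covariances must be clipped. Finally, the lower bounds concern the worst case, and models with good forgetting properties may need far fewer particles.

\appendix

\section{Decomposition of the error}\label{app:dec}

Fix $t$ and a function $f$ of blocks with values in $[0,1]$. This appendix uses only (B1) and (B2), except where (B3) is mentioned.

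\paragraph{Seeds.} For each $\tau\in\{0,\dots,t\}$, draw $N$ independent seeds $\omega_\tau^m$, each an infinite sequence of uniform variables. If $\tau\in\mathcal R_t$, one part of $\omega_\tau^m$ produces the $m$-th block $\xi(\omega_\tau^m)$ at the end of step $\tau$. It does so by resampling and moving, or by drawing from the prior if $\tau=0$. The other part drives the filter steps of this block until the next rejuvenation.

Let $\mathcal F_\tau$ be generated by the seeds with index less than $\tau$. The event $\{\tau\in\mathcal R_t\}$, the weighted blocks before resampling at time $\tau$, and the quantities $A_\tau$, $\he_{1:\tau}$ and $K_\tau$ are $\mathcal F_\tau$-measurable. Given $\mathcal F_\tau$, the seeds $\omega^m_\tau$ are independent with a common law $\mu$. Write $\mu_\tau^N$ for their empirical measure.

\paragraph{Controls.} Fix $\tau\in\mathcal R_t$. A \emph{control} $\ctl=(\epsilon_s,K_s)_{\tau<s\le t}$ is a deterministic list of future choices. Here $K_s\in\mathcal K_s\cup\{\varnothing\}$, and $\varnothing$ means no rejuvenation. We complete its thresholds by $\epsilon_{1:\tau}=\he_{1:\tau}$. Let $\sigma$ be the first $s>\tau$ with $K_s\ne\varnothing$, or $\sigma=t$ if there is none.

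Run a single block from $\xi(\omega)$ under $\ctl$: at each time $s>\tau$ make the filter step, and then the move if $K_s\neq\varnothing$. The filter steps up to time $\sigma$ use $\omega$. Everything else uses an independent seed $\omega'$. Put
\[
G_\ctl(\omega,\omega')=f(\text{final block})\prod_{s=\tau+1}^t\hat p_s(\epsilon_s),\qquad g^\tau_\ctl(\omega)=\esp_{\omega'}G_\ctl(\omega,\omega'),
\]
where the product is over the filter steps of the run, excluding those made inside moves.

Equivalently, write $M_s=M_{\epsilon_{1:s},K_s}$, the identity if $K_s=\varnothing$, and define $h_t=M_tf$ and $h_s=M_sQ_{s+1,\epsilon_{s+1}}h_{s+1}$. Then $0\le h_s\le1$. For $\tau<t$,
\begin{equation}\label{eq:g}
g_\ctl^\tau(\omega)=Z_\sigma(\omega)\,h_\sigma(\xi_\sigma(\omega)),
\end{equation}
where $Z_\sigma$ and $\xi_\sigma$ are the weight and the block just after the filter step at time $\sigma$. For $\tau=t$, we have $g^t_\ctl(\omega)=f(\xi(\omega))$.

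Let $\hat g^\tau$ be the function $g_\ctl^\tau$ for the control that the algorithm actually uses. In $\mu(\hat g^\tau)$ this control is held fixed during integration.

\begin{lem}\label{lem:tel}
Let $0=\tau_0<\dots<\tau_J$ be the elements of $\mathcal R_t$. Then
\[
\mu(\hat g^{0})=\Gamma_{\he_{1:t}}(f),\qquad
A_{\tau_j}\mu_{\tau_j}^N(\hat g^{\tau_j})=A_{\tau_{j+1}}\mu(\hat g^{\tau_{j+1}})\ \ (j<J),\qquad
A_{\tau_J}\mu^N_{\tau_J}(\hat g^{\tau_J})=\hat\Gamma_t(f).
\]
\end{lem}

\begin{proof}
The first identity holds for each fixed control, by \eqref{eq:flow} and \eqref{eq:inv}. From $\tau_j$ until the next resampling, $A_s=A_{\tau_j}N^{-1}\sum_mZ^m$. With \eqref{eq:g}, this gives the third identity. It also shows that the left side of the second equals
\[
A_\sigma\sum_mZ^mh_\sigma(\xi^m)\Big/\sum_mZ^m,\qquad\sigma=\tau_{j+1},
\]
with weights and blocks taken before resampling. This is the right side, because a seed of index $\sigma$ selects block $m$ with probability proportional to $Z^m$ and then applies $M_\sigma$.
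\end{proof}

The realised control depends on the seeds, so we need bounds that are uniform over controls.

\begin{lem}\label{lem:ent}
Condition on $\mathcal F_\tau$. Let $\nu$ be any probability on seeds, and let $0<\eta\le1$.
\begin{enumerate}
\item[(i)] Fix $K_{\tau+1:t}$ and $\kappa\ge1$, and consider the functions $\kappa^{-1}\esp_{\omega'}(G_\ctl\wedge\kappa)$ as the thresholds vary. If $R$ of them have pairwise $L^2(\nu)$ distances greater than $\eta$, then
\[
\log R\le2t\log\big(2^{t+3}\,tN_xN_y\,\eta^{-2}\big).
\]
\item[(ii)] Under {\bf(B3)}, the class of all $g_\ctl^\tau$ takes values in $[0,1]$ and has an $\eta$-net in $L^2(\nu)$ of size at most $(b/\eta)^v$, where
\[
v=C(k+1)t,\qquad\log b=t+\log(BN_xN_y)/(k+1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The parameter proposed in a move is determined by $(\omega,\omega')$ and the list of earlier accept/reject decisions, whatever the thresholds. There are fewer than $2^t$ such lists in total. Let $\omega'$ attach to each list its own random numbers for the proposal, for the decision, and for a filter running to time $t$. This choice does not change the law of the run given $\omega$. Together with the filter started from $\xi(\omega)$, a pair $(\omega,\omega')$ then carries at most $2^t$ filters, whose parameters do not depend on $\epsilon_{\tau+1:t}$. The value of $G_\ctl$ is determined by the outcomes of the comparisons $d^n(i)\le\epsilon_s$ in these filters.

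Fix $l$ pairs $(\omega,\omega')$. Given the outcomes of all comparisons before time $s$, the distances at time $s$ form a fixed list of at most $l2^tN_xN_y$ numbers. The threshold $\epsilon_s$ splits this list in at most $l2^tN_xN_y+1$ ways. So the vector of the $l$ values of $G_\ctl$ takes at most $(l2^tN_xN_y+1)^t$ values.

Now suppose that $R\ge2$ controls give functions at pairwise distance greater than $\eta$. These functions take values in $[0,1]$. Hence, for any two of the controls, $G_\ctl\ne G_{\ctl'}$ with probability greater than $\eta^2$ when $\omega\sim\nu$. Draw $l=\lceil2\eta^{-2}\log R\rceil$ independent pairs. The probability that some two controls agree on all of them is at most $R^2\mathrm e^{-l\eta^2}/2<1$. Therefore
\[
R\le(l2^tN_xN_y+1)^t\le\big(2^{t+3}N_xN_y\eta^{-2}\log R\big)^t .
\]
With $y=t^{-1}\log R$, this reads $\mathrm e^y\le2^{t+3}tN_xN_y\eta^{-2}y$. The bound follows from $y\le\mathrm e^{y/2}$.

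(ii) Under (B3), $0\le G_\ctl\le1$ and $Z_\sigma\le1$. Since the Hastings ratio is common to $\mathcal K_s$, for $0\le h\le1$ we can write $M_{\epsilon_{1:s},K}h(\xi)=\int K(\theta,d\theta')\psi(\xi,\theta')$, with $0\le\psi\le1$ not depending on $K$. All kernels in the recursion for $h_\sigma$ are sub-Markov. Consequently, with or without (B3),
\begin{equation}\label{eq:net}
\text{changing each $K_s$ by at most $\eta'$ changes $h_\sigma$ by at most $t\eta'$ in supremum norm.}
\end{equation}
Taking $\eta'=\eta/(2t)$ leaves at most $\{1+B(2t/\eta)^k\}^t$ kernel sequences. For each, apply (i) with $\kappa=1$ and radius $\eta/2$, noting that a maximal separated set is a net. The logarithm of the total size is at most $Ct\{(k+1)(t+\log(1/\eta))+\log(BN_xN_y)\}$.
\end{proof}

For fixed seeds, $G_\ctl$ is unchanged by a small enough increase of the thresholds. By dominated convergence and \eqref{eq:net}, every function in the classes of Lemma~\ref{lem:ent} is a pointwise limit of functions from one countable subclass. We may therefore treat these classes as countable.

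\section{Proof of Proposition~\ref{pro:dev}}\label{app:dev}

Let $\mathcal G$ be a countable class of functions with values in $[0,1]$. Suppose that for every probability $\nu$ and $0<\eta\le1$ it has an $\eta$-net in $L^2(\nu)$ of size at most $(b/\eta)^v$, where $b\ge\mathrm e$ and $v\ge1$. Let $\mu^N$ be the empirical measure of $N$ independent draws from $\mu$.

We use the following published bound. If $\mathcal G'\subset\mathcal G$ and $\sup_{\mathcal G'}\mu(g^2)\le V$ with $0<V\le1$, then with probability at least $1-\mathrm e^{-\zeta}$,
\begin{equation}\label{eq:tal}
\sup_{g\in\mathcal G'}|\mu^N(g)-\mu(g)|\le C\Big(\sqrt{\frac{VH}N}+\frac HN\Big),\qquad H=v\log(b/V)+\zeta .
\end{equation}
The bound on the expected supremum is Corollary~5.1 of \citet{cck}. The deviation from it is Talagrand's inequality in the form of \citet{bousquet}.

\begin{lem}\label{lem:sqrt}
Let $0<\varrho\le1$. With probability at least $1-\mathrm e^{-\zeta}$, for all $g\in\mathcal G$ and all $\delta\ge\varrho$,
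\[
\Big|\sqrt{\mu^N(g)+\delta}-\sqrt{\mu(g)+\delta}\Big|\le C\sqrt{\frac{v\log(b/\varrho)+\zeta}N}.
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:tal} to the classes $\{g:\mu(g)\le V_j\}$, where $V_j=1\wedge2^j\varrho$ and $0\le j\le\lceil\log_2(1/\varrho)\rceil$. The union bound adds at most $C\log(b/\varrho)$ to $\zeta$. Each $g$ belongs to a class with $V_j\le2(\mu(g)+\varrho)$. So $X=\mu^N(g)+\delta$ and $Y=\mu(g)+\delta$ satisfy $|X-Y|\le\alpha\sqrt Y+\alpha^2$, where $\alpha$ has the form of the stated bound. If $Y\ge\alpha^2$, then $|\sqrt X-\sqrt Y|\le|X-Y|/\sqrt Y\le2\alpha$. Otherwise $|\sqrt X-\sqrt Y|\le\sqrt{|X-Y|}\le2\alpha$.
\end{proof}

For each $\tau\le t$, on the event $\{\tau\in\mathcal R_t\}$, apply Lemma~\ref{lem:sqrt} conditionally on $\mathcal F_\tau$ to the class of Lemma~\ref{lem:ent}(ii). Take $f=\bar\varphi$ and $\varrho=P^t$, and replace $\zeta$ by $\zeta+\log(t+1)$. We have $v\log(b/P^t)+\log(t+1)\le CH_t$. With probability at least $1-\mathrm e^{-\zeta}$, the conclusion holds for all $\tau\in\mathcal R_t$ and all controls, hence for the realised ones.

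For $\tau\in\mathcal R_t$ we have $0<A_\tau\le1$. So, for $\delta\ge P^t$, we may use the offset $\delta/A_\tau$. Multiplying by $\sqrt{A_\tau}$ gives
\[
\Big|\sqrt{A_\tau\mu_\tau^N(\hat g^\tau)+\delta}-\sqrt{A_\tau\mu(\hat g^\tau)+\delta}\Big|\le C\sqrt{A_\tau}\sqrt{\frac{H_t+\zeta}N}.
\]
By Lemma~\ref{lem:tel}, these differences telescope over $\tau\in\mathcal R_t$. Equation~\eqref{eq:unbiased} completes the proof.\qed

\section{Proof of Proposition~\ref{pro:LLN}}\label{app:LLN}

By linearity we may take $0\le\varphi\le1$. Case (a) follows from Proposition~\ref{pro:dev}, with $\delta=1$ and $\zeta=2\log N$, and the Borel--Cantelli lemma. Without (B3) the weights may be unbounded, and we first construct integrable envelopes.

\paragraph{Envelopes.} Fix $\tau<t$, the kernels $K_{\tau+1:t}$ and the starting block $\xi$. A \emph{script} prescribes, deterministically, the outcome of every comparison with a threshold and of every accept/reject decision in the run defining $G_\ctl$. This includes the comparisons made inside moves. There are finitely many scripts.

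Run the block with the outcomes forced by a script. In this run $\hat p_s\le N_x^{-1}\sum_nu^n$, and the right side has conditional mean $1$ given the earlier simulations. So $\prod_s\hat p_s$ has mean at most $1$. Let $U$ be the sum of these products over all scripts. The true run always coincides with some scripted run. Hence $G_\ctl\le U$ for all thresholds. Moreover, $U$ does not depend on any threshold, and $\esp[U|\xi]$ is bounded in $\xi$. The functions
\[
\chi_\kappa(\xi)=\esp\big[U\one\{U>\kappa\}\,\big|\,\xi\big]
\]
are thus uniformly bounded and decrease to $0$ as $\kappa\to\infty$.

The same construction gives two further bounds. First, $Z_\sigma\le U'$ for all controls, where $\esp[U'|\xi]$ is bounded. Second, there is a finite measure $\bar\Gamma_\tau$ with $\Gamma_{\epsilon_{1:\tau}}\le\bar\Gamma_\tau$ for all $\epsilon_{1:\tau}$.

\paragraph{Convergence in probability.} We show by induction on $t$ that $\hat\Gamma_t(f)-\Gamma_{\he_{1:t}}(f)\to0$ in probability for every bounded function $f$ of blocks. For $t=0$ this is the law of large numbers. Let $t\ge1$ and $0\le f\le1$. By Lemma~\ref{lem:tel},
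\begin{equation}\label{eq:sum}
\hat\Gamma_t(f)-\Gamma_{\he_{1:t}}(f)=\sum_{\tau\in\mathcal R_t}A_\tau(\mu_\tau^N-\mu)(\hat g^\tau).
\end{equation}

Fix $\tau<t$ and work on $\{\tau\in\mathcal R_t\}$. The induction hypothesis gives $A_\tau\le1+o_\prob(1)$. Replace the kernels by elements of $\eta$-nets. By \eqref{eq:g} and \eqref{eq:net}, the term of index $\tau$ changes by at most $t\eta A_\tau(\mu_\tau^N+\mu)(U')$. This is $\eta$ times a quantity that is bounded in probability and does not depend on $\eta$. It therefore suffices to treat one fixed kernel sequence, uniformly over thresholds.

Split $G_\ctl$ into $G_\ctl\wedge\kappa$ and a remainder, which lies between $0$ and $U\one\{U>\kappa\}$. For fixed $\kappa$, the first part contributes $o_\prob(1)$ uniformly over thresholds, by Lemma~\ref{lem:ent}(i) and \eqref{eq:tal} with $V=1$. The remainder contributes at most
\[
A_\tau(\mu_\tau^N+\mu)\big(\esp_{\omega'}[U\one\{U>\kappa\}]\big),
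\]
whose mean given $\mathcal F_\tau$ is $2A_\tau\mu(\chi_\kappa\circ\xi)$. As $\chi_\kappa$ is bounded, Chebyshev's inequality and the induction hypothesis give
\[
A_\tau\mu(\chi_\kappa\circ\xi)=\hat\Gamma_\tau(\chi_\kappa)+o_\prob(1)\le\bar\Gamma_\tau(\chi_\kappa)+o_\prob(1).
\]
By dominated convergence, $\bar\Gamma_\tau(\chi_\kappa)\to0$ as $\kappa\to\infty$. Apply the conditional Markov inequality, then let $N\to\infty$ and $\kappa\to\infty$ in that order. The term of index $\tau$ tends to $0$ in probability.

If $t\in\mathcal R_t$, one term remains, namely $A_t(\mu^N_t-\mu)(f\circ\xi)$. It vanishes for $f=1$, so the above already shows $A_t\le1+o_\prob(1)$. For general $f$ it is then $O_\prob(N^{-1/2})$. This completes the induction, and we take $f=\bar\varphi$.

\paragraph{Case (b).} Only $\tau=0$ occurs in \eqref{eq:sum}, there are no kernels, and the seeds form one independent sequence. The truncated part tends to $0$ almost surely by \eqref{eq:tal} and the Borel--Cantelli lemma. By the strong law, the bound on the remainder tends almost surely to $2\esp[U\one\{U>\kappa\}]$. Let $\kappa\to\infty$ along the integers.\qed

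\section{Proof of Proposition~\ref{pro:target}}\label{app:target}

Let $E_s=\{D_j\le\epsilon_j\text{ for all }j\le s\}$, and define $E_s^*$ in the same way from $\epsilon^*$. Put
\[
\Delta_s^+=\prob_0(E_s\setminus E_s^*),\qquad\Delta_s^-=\prob_0(E_s^*\setminus E_s),\qquad\Delta_s=\max(\Delta_s^+,\Delta_s^-),\qquad\Delta_0=0.
\]
If $\epsilon_s\le\epsilon_s^*$, then $E_s\setminus E_s^*\subset E_{s-1}\setminus E_{s-1}^*$, so $\Delta_s^+\le\Delta_{s-1}$. Otherwise, by symmetry, $\Delta_s^-\le\Delta_{s-1}$. Since $\Delta_s^+-\Delta_s^-=\gamma_{\epsilon_{1:s}}(1)-P^s$, in both cases
\[
\Delta_s\le\Delta_{s-1}+|\gamma_{\epsilon_{1:s}}(1)-P^s|.
\]
If $\prob_0(E_t)=0$, the claimed bound is at least $1$. Otherwise the total variation distance between $\prob_0(\cdot|E_t)$ and $\prob_0(\cdot|E_t^*)$ is
\[
1-\frac{\prob_0(E_t\cap E_t^*)}{\max\{\prob_0(E_t),P^t\}}=\frac{\Delta_t}{\max\{\prob_0(E_t),P^t\}}\le P^{-t}\Delta_t .
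\]
Summing the recursion completes the proof.\qed

\section{Proof of Theorem~\ref{theo:main}(ii)}\label{app:main}

With $C_0\ge1$ a large absolute constant, put
\[
\beta_s=C_0\,s\sqrt{\frac{H_1+\zeta}{NP^s}},\qquad\rho=\sqrt{\frac{P(\lambda+\zeta)}N}.
\]
We must bound the error by $C\rho P^{-t}$. We have $H_s\le s^2H_1$ and $PH_1\le\lambda$. Since $P\le1/2$, the sequence $\beta_s$ is increasing, and
\begin{equation}\label{eq:beta}
\sum_{j\le s}\beta_j\le4\beta_s,\qquad\sum_{s\ge2}P^s\beta_s\le CP\sqrt{\frac{H_1+\zeta}N}\le C\rho .
\end{equation}
In particular $\beta_t\le C\rho P^{-t}$, because $t\ge2$. We may therefore assume $\beta_t\le1/100$, as the claim is otherwise trivial.

\paragraph{The evidence at time $s$.} Proposition~\ref{pro:dev} with $\zeta+s+2$ in place of $\zeta$ gives, as in \eqref{eq:rel},
\begin{equation}\label{eq:low}
\Pi_s\ge(1-4\beta_s)A_s
\end{equation}
outside an event of probability at most $\mathrm e^{-\zeta-s-2}$.

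By (B4), there is a deterministic $h>0$ with $\sup_e\prob_0(e-h<D_s\le e)\le P^s\beta_s$. Consider the rule that uses $\he_s-h$ at time $s$ and does not rejuvenate then. Its unnormalised estimate of the constant $1$ is $A_{s-1}a_s(\he_s-h)\le PA_{s-1}$. Apply Proposition~\ref{pro:dev} to this rule with $\delta=PA_{s-1}\ge P^s$, noting that $A_\tau/\delta\le P^{\tau-s}$ for $\tau<s$. Outside another event of probability at most $\mathrm e^{-\zeta-s-2}$,
\[
\gamma_{(\he_{1:s-1},\,\he_s-h)}(1)/\delta+1\le(\sqrt2+\beta_s)^2\le2+4\beta_s .
\]
By the choice of $h$,
\begin{equation}\label{eq:up}
\Pi_s\le(1+5\beta_s)PA_{s-1}.
\end{equation}

Together, \eqref{eq:low} and \eqref{eq:up} give $\max(A_s,\Pi_s)\le\mathrm e^{10\beta_s}PA_{s-1}$. Iterating and using \eqref{eq:beta}, we obtain $\Pi_s\le\mathrm e^{40\beta_s}P^s\le(1+60\beta_s)P^s$. Also, \eqref{eq:low} and $A_s\ge P^s$ give $\Pi_s\ge(1-4\beta_s)P^s$. So for any $t\ge1$ with $\beta_t\le1/100$, with probability at least $1-\mathrm e^{-\zeta}/4$,
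\begin{equation}\label{eq:Pi}
|\Pi_s-P^s|\le60P^s\beta_s\qquad\text{for all }s\le t.
\end{equation}

\paragraph{The first threshold.} The term $s=1$ dominates, and we bound it directly. Let $F$ be the distribution function of $D_1$, so that $\Pi_1=F(\he_1)$. For fixed $e$, the quantity $a_1(e)$ is an average of $N$ independent variables in $[0,1]$ with mean $F(e)$. If $\Pi_1>P+z$, then $a_1(e)<P$ at a fixed point $e$ with $F(e)=P+z$. If $\Pi_1<P-z$, then $a_1(e)\ge P$ at a fixed point $e$ with $F(e)=P-z$. Bernstein's inequality gives
\[
\prob(|\Pi_1-P|>z)\le2\exp\Big(-\frac{Nz^2}{2P+3z}\Big).
\]
Since $\beta_1\le1$, we have $\zeta/N\le P$. Hence $|\Pi_1-P|\le C\sqrt{P\zeta/N}\le C\rho$ with probability at least $1-\mathrm e^{-\zeta}/4$.

\paragraph{Conclusion.} On these two events, Proposition~\ref{pro:target}, \eqref{eq:Pi} and \eqref{eq:beta} give
\[
|\pi_{\he_{1:t}}(\varphi)-\pi_t^*(\varphi)|\le P^{-t}\Big(C\rho+60\sum_{s=2}^tP^s\beta_s\Big)\le C\rho P^{-t}.
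\]
By part (i), $|\hat\varphi_t-\pi_{\he_{1:t}}(\varphi)|\le C\beta_t\le C\rho P^{-t}$ with probability at least $1-\mathrm e^{-\zeta}/2$. Adding the two bounds completes the proof.\qed

\end{document}
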